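# Necessary and Sufficient Stability Condition for the Conventional Adaptive Law in MIMO Systems with Unknown Control Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns direct state-feedback model reference adaptive control of controllable, matched, linear multi-input multi-output (MIMO) plants. The adaptive law is the conventional one, $\dot{\hat\theta}=-\Gamma\omega e^{\rm T}F$, in which the constant matrix $F$ carries the *a priori* knowledge about the control matrix $B$. The knowledge this law needs is determined exactly. Let $G(s)=F^{\rm T}(sI-A_{ref})^{-1}B$ with $\det G\not\equiv0$, and fix any $\Gamma\succ0$. It is proved that: 1) all solutions are bounded for all bounded references if and only if a constant symmetric $W\succ0$ makes $WG$ positive real; otherwise an arbitrarily small reference, applied to the plant and model at rest, makes the parameters unbounded from any full-rank initial parameter error; 2) some periodic reference makes the linearized loop exponentially unstable if and only if an irreducible diagonal block of $G$ has no such $W$, and then a small periodic reference prevents tracking for almost all initial conditions; 3) the textbook symmetry assumption on the control gain is necessary if the law is to work with every matched reference model and Lyapunov matrix. A two-input example is solved in closed form.

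**Keywords:** model reference adaptive control, MIMO systems, unknown control matrix, positive realness, converse theorem.

## 1. Introduction

Since Parks (1966), the basic algorithm of Model Reference Adaptive Control (MRAC) has been the gradient law $\dot{\hat\theta}=-\Gamma\omega e^{\rm T}Pf(B)$. The designer has to supply $f(B)$, a substitute for the unknown control matrix. With one input, the sign of the gain is enough. With several inputs, the textbooks assume that $f(B)=B\Sigma$, where $\Sigma$ is symmetric and positive definite (Tao, 2003; Lavretsky and Wise, 2013). This is an equality constraint on an unknown matrix.

One line of research avoids the assumption by changing the algorithm. Examples are gain factorization (Costa et al., 2003; Hsu et al., 2025) and immersion and invariance (Ortega et al., 2003). The scheme of Glushchenko and Lastochkin (2022), which is the starting point of this paper, needs no information on $B$ but requires finite excitation. Its authors remark that, without such information, the conventional design cannot protect the loop before the excitation arrives. Wang et al. (2025) weaken the requirement on the data. These works share the premise that the conventional law cannot do without prior knowledge of $B$. This raises the question of which knowledge is needed by the law itself, and which only by its Lyapunov proof.

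Another line keeps the gradient law and weakens the assumption. Barkana et al. (2006) and Hsu et al. (2015) show that strict positive realness of the error model up to a constant symmetric factor $W\succ0$ is sufficient. The designer does not need to know $W$. These are the closest earlier results. They characterize when this generalized passivity can be achieved, which leaves open whether stability is possible without it.

Instability has been studied mostly for single-input loops (Rohrs et al., 1985; Kokotović et al., 1985; Fu and Sastry, 1986). There, averaging detects instability at frequencies where ${\rm Re}\,G(j\nu)<0$, so the local necessity of positive realness is essentially known. With several inputs, each stationary reference gives its own eigenvalue condition, whereas $W$ must serve all frequencies at once. In robust control, constant scalings are necessary against arbitrary time-varying perturbations (Shamma, 1994). The perturbation in MRAC is not arbitrary: only $m$ of the $n+m$ regressor components can be chosen, and the loop is nonlinear.

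This paper makes three contributions for matched state-feedback loops with $\det G\not\equiv0$:

1. The existence of $W$ is proved necessary, as well as sufficient, for boundedness and for uniform stability under all bounded references.
2. Exponential instability under periodic references is characterized and shown to lead to loss of tracking.
3. The textbook symmetry assumption is shown to be exact for designs that must work with all matched reference models and Lyapunov matrices.

To the author's knowledge, no such converse was previously available for MIMO plants.

Section 2 states the problem. Section 3 constructs $W$ from the closed-loop dynamics. Section 4 gives the stability theorems, and Section 5 gives examples. The proofs are collected in the Appendix.

***Notation.*** $M^*$ is the conjugate transpose, $\succ$ and $\succeq$ denote the definite and semidefinite orders, and $p=d/dt$. Real parts are taken entrywise. The rank of a rational matrix is its rank over the field of rational functions. "Generic $\nu$" means all but finitely many $\nu>0$. The tangent cone of a closed set $\mathcal K$ at $z\in\mathcal K$ is the closed cone
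$$\mathcal T_{\mathcal K}(z)=\{Q:\ \liminf_{h\downarrow0}h^{-1}{\rm dist}(z+hQ,\mathcal K)=0\}.$$

***Definition 1.*** *A multiplier of a stable, square, real rational matrix $G$ is a constant real matrix $W=W^{\rm T}\succ0$ such that*
$$WG(j\nu)+G(j\nu)^*W\succeq0\quad\forall\nu\in\mathbb R.\tag{1}$$

Two classical results are used throughout.

***Lemma 1*** (Kalman–Yakubovich–Popov; Rantzer, 1996). *Let $A$ be Hurwitz and $(A,B)$ controllable. Then $G=F^{\rm T}(sI-A)^{-1}B$ satisfies (1) if and only if there is $\bar P=\bar P^{\rm T}\succeq0$ with*
$$A^{\rm T}\bar P+\bar PA\preceq0,\qquad \bar PB=FW.\tag{2}$$

***Lemma 2*** (Nagumo; Aubin and Cellina, 1984, Ch. 4). *Let $\mathcal K$ be closed, and let $f(t,z)$ be smooth for $z$ in an open set $\mathcal O$. Suppose that $f(t,z)\in\mathcal T_{\mathcal K}(z)$ for all $t$ and all $z\in\mathcal K\cap\mathcal O$. Then a solution of $\dot z=f(t,z)$ that starts in $\mathcal K$ stays there as long as it stays in $\mathcal O$.*

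## 2. Problem Statement

The plant and the reference model are
$$\dot x=Ax+Bu,\qquad \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\tag{3}$$
where $x,x_{ref}\in\mathbb R^n$ and $u,r\in\mathbb R^m$. References are bounded and piecewise continuous.

***Assumption 1.*** *The pair $(A,B)$ is controllable, ${\rm rank}\,B=m$, and $A_{ref}$ is Hurwitz. Moreover, $A+BK_x=A_{ref}$ and $BK_r=B_{ref}$ for some $K_x$ and some nonsingular $K_r$.*

Put $N=n+m$, $\omega=[x^{\rm T}\ r^{\rm T}]^{\rm T}$ and $e=x-x_{ref}$. The controller is
$$u=\hat\theta^{\rm T}\omega,\qquad\dot{\hat\theta}=-\Gamma\omega e^{\rm T}F.\tag{4}$$
Here $\Gamma=\Gamma^{\rm T}\succ0$ and $F\in\mathbb R^{n\times m}$ are arbitrary constant matrices, so every choice $F=Pf(B)$ is covered.

Let $\Theta=\hat\theta-[K_x\ K_r]^{\rm T}=[\tilde K_x\ \tilde K_r]^{\rm T}\in\mathbb R^{N\times m}$ be the parameter error. The augmented error $\xi=(e,\Theta)$ obeys
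$$\dot e=A_{ref}e+Bv,\qquad\dot\Theta=-\Gamma\omega y^{\rm T},\qquad v=\Theta^{\rm T}\omega,\qquad y=F^{\rm T}e.\tag{5}$$
Introduce the transfer matrices
$$\Psi(s)=(sI-A_{ref})^{-1}B,\qquad G=F^{\rm T}\Psi,\qquad H=\begin{bmatrix}\Psi K_r\\ I\end{bmatrix}.\tag{6}$$

***Assumption 2.*** $\det G(s)\not\equiv0$.

This holds whenever $F^{\rm T}B$ is nonsingular. In particular, it holds for $F=PB\Sigma$ with $P\succ0$ and $\det\Sigma\ne0$.

***Goal.*** *Find all pairs $(B,F)$ for which the loop (3), (4) is stable for every bounded reference, and describe what happens for the other pairs.*

## 3. Main Result

The reference is regarded as a control input that steers $\Theta$. If it cannot steer $\Theta$ to infinity, then the determinant of
$$X(\Theta)=\Theta^{\rm T}\Gamma^{-1}\Theta\tag{7}$$
attains a maximum on the closure of the reachable set. The inverse of $X$ at the maximizer turns out to be a multiplier. Maximizing a determinant to obtain a quadratic form is the idea behind the John ellipsoid.

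Subsection 3.1 finds directions in which $\Theta$ can be steered. Subsection 3.2 shows that they suffice to obtain (1).

### 3.1 Parameterization of the Slow Motions

The matrix $H$ has two properties.

**(H1)** For any infinite set of frequencies $\nu$, the ranges of $H(j\nu)$ together span $\mathbb C^N$.

Indeed, a row $[a_1^{\rm T}\ a_2^{\rm T}]$ that annihilates these ranges annihilates $H(s)$ identically. Letting $s\to\infty$ gives $a_2=0$, and controllability then gives $a_1=0$.

**(H2)** For $\nu>0$, the ranges of $H(j\nu)$ and $\overline{H(j\nu)}$ are $m$-dimensional and intersect only at zero.

Indeed, a common vector $(x,\rho)$ satisfies $\pm j\nu x=A_{ref}x+B_{ref}\rho$ with both signs. Hence $x=0$ and $\rho=0$.

For $\sigma\in\{0,1\}$, $\nu>0$ and $\rho\in\mathbb C^m$, with all transfer matrices evaluated at $j\nu$, define
$$E(\Theta)=(I-\sigma\tilde K_x\Psi)^{-1},\qquad \mathbf v=E(\Theta)\Theta^{\rm T}H\rho,\qquad \mathbf w=H\rho+\sigma\begin{bmatrix}\Psi\mathbf v\\0\end{bmatrix},\tag{8}$$
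$$f_\sigma(\Theta,\nu,\rho)=-\Gamma\,{\rm Re}\big(\mathbf w(G\mathbf v)^*\big).\tag{9}$$
Note that $\Theta^{\rm T}\mathbf w=\mathbf v$. For $\sigma=1$, the vectors $\mathbf w$ and $\mathbf v$ are the complex amplitudes of $\omega$ and $v$ when $\Theta$ is frozen and $r={\rm Re}(\rho e^{j\nu t})$. For $\sigma=0$, they are the corresponding amplitudes in the linearization of (5) at $\xi=0$.

***Definition 2.*** *A closed set $\mathcal K$ of parameter errors is $\sigma$-invariant if $f_\sigma(\Theta,\nu,\rho)\in\mathcal T_{\mathcal K}(\Theta)$ for all $\Theta\in\mathcal K$, $\nu>0$ and $\rho$ for which (8) is defined.*

Fix $\bar r>0$. A *transfer* is a solution of (3), (4) on an interval of length at least one with the following properties:

- $x=x_{ref}=0$ at both ends;
- $r$ is smooth, vanishes near both ends, and satisfies $\|r\|\le\bar r$.

Transfers can be concatenated. Let $\mathcal R(\Theta_0)$ be the set of final values of $\Theta$ over all transfers that start at $\Theta_0$. It contains $\Theta_0$.

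***Proposition 1.*** *Under Assumption 1, the closure of $\mathcal R(\Theta_0)$ is $1$-invariant.*

The frozen loop is not required to be stable, or even stabilizable through $r$. The exact return to rest comes from the Borsuk–Ulam theorem.

### 3.2 Construction of the Multiplier

For $\sigma=0$, formula (9) reads $f_0=-\Gamma\,{\rm Re}\big(H\rho(G\Theta^{\rm T}H\rho)^*\big)$. This expression also makes sense for $\Theta\in\mathbb R^{N\times q}$, $q\le m$, with $G$ replaced by any stable real rational $q\times q$ matrix. That freedom is needed for diagonal blocks of $G$. For $\sigma=1$, always $q=m$.

***Proposition 2.*** *Let Assumption 1 hold, $\det G\not\equiv0$, and $\mathcal K\subset\mathbb R^{N\times q}$ be $\sigma$-invariant. If $\Theta_*\in\mathcal K$ has rank $q$ and locally maximizes $\det X$ on $\mathcal K$, then $W=X(\Theta_*)^{-1}$ is a multiplier of $G$.*

*Propositions 1 and 2 are proved in the Appendix.*

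***Remark 1.*** *Along $\dot\Theta=f_\sigma$, the function $\psi=\ln\det X$ satisfies*
$$\dot\psi=2\,{\rm tr}\big(X^{-1}\Theta^{\rm T}\Gamma^{-1}f_\sigma\big)=-2\,{\rm Re}\big(\mathbf v^*X^{-1}G\mathbf v\big).\tag{10}$$
*If $\Theta_*^{\rm T}H(s)$ has rank $q$, then $\mathbf v$ is arbitrary for generic $\nu$, and (1) follows at once. With several inputs this rank may be smaller than $q$, although $\Theta_*$ has full rank. Most of the proof treats that case.*

## 4. Stability Analysis and Some Remarks

***Theorem 1.*** *Let Assumptions 1 and 2 hold, and fix $\Gamma\succ0$. The following statements are equivalent:*

1. *$G$ has a multiplier.*
2. *For every bounded reference, every solution of (3), (4) exists on $[0,\infty)$ and is bounded.*
3. *For every bounded reference and every $x_{ref}(0)$, the equilibrium $\xi=0$ of (5) is uniformly stable.*

*If they fail, then for every $\bar r>0$ and every $\Theta(0)$ of rank $m$ there is a smooth reference with $\|r\|\le\bar r$ and $r(t)\to0$ such that the solution with $x(0)=x_{ref}(0)=0$ exists on $[0,\infty)$ and has unbounded $\hat\theta$.*

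The sufficiency of a multiplier is a non-strict version of the argument of Barkana et al. (2006) and Hsu et al. (2015). The necessity is the new part.

By Lemma 1, the criterion is the feasibility of (2), with $A=A_{ref}$, in the unknowns $\bar P$ and $W\succ0$. This is a linear matrix inequality, and it does not involve $\Gamma$. Assumption 2 gives ${\rm rank}\,F=m$, so (2) implies $WF^{\rm T}B=B^{\rm T}\bar PB\succ0$. Consequently, a necessary condition for stability is that
$$F^{\rm T}B\ \text{is diagonalizable with positive real eigenvalues.}\tag{11}$$

The reference in Theorem 1 depends on $\Theta(0)$, and the signal shown to be unbounded is $\hat\theta$. The next theorem gives one reference that prevents tracking for almost all initial conditions.

Call a square rational matrix *irreducible* if no constant real subspace, other than zero and the whole space, is invariant under all its values. Choose a real $U$ such that $U^{-1}GU$ is block upper triangular with irreducible diagonal blocks $G_i$. There is just one block if $m=1$, or if $F^{\rm T}B$ and $F^{\rm T}A_{ref}B$ have no common nontrivial real invariant subspace.

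For a periodic $r$, let $\omega_r=[x_{ref}^{\rm T}\ r^{\rm T}]^{\rm T}$ be formed with the periodic response of the model. The linearization of (5) is
$$\dot e=A_{ref}e+B\Theta^{\rm T}\omega_r,\qquad\dot\Theta=-\Gamma\omega_re^{\rm T}F.\tag{12}$$

***Theorem 2.*** *Let Assumptions 1 and 2 hold, and fix $\Gamma\succ0$. There is a periodic reference for which the monodromy matrix of (12) has spectral radius greater than one if and only if some block $G_i$ has no multiplier.*

*In that case the reference can be chosen with arbitrarily small amplitude and so that the initial conditions $(x(0),x_{ref}(0),\hat\theta(0))$ for which $e(t)\to0$ form a set of Lebesgue measure zero.*

***Corollary 1.*** *Fix a controllable pair $(A,B)$ with ${\rm rank}\,B=m$, nonsingular matrices $K_r$ and $\Sigma$, and $\Gamma\succ0$. Consider all designs with $A_{ref}=A+BK_x$ Hurwitz, $B_{ref}=BK_r$ and $F=PB\Sigma$, where $P=P^{\rm T}\succ0$ and $A_{ref}^{\rm T}P+PA_{ref}\prec0$. The statements of Theorem 1 hold for all these designs if and only if $\Sigma=\Sigma^{\rm T}\succ0$.*

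*The theorems and the corollary are proved in the Appendix.*

***Remark 2.*** *If the inequality in (2) is strict, the usual Barbalat argument gives $e\to0$. Every $F$ that satisfies (2) is a limit of such matrices. To see this, replace $(\bar P,F)$ by $(\bar P+\varepsilon P_0,\ F+\varepsilon P_0BW^{-1})$, where $A_{ref}^{\rm T}P_0+P_0A_{ref}\prec0$. Tracking is not claimed when only the non-strict inequality is feasible.*

***Remark 3.*** *A smaller adaptive gain does not remove the instability, since both theorems hold for each $\Gamma$. Projection onto a set that contains the true parameters in its interior leaves (12) unchanged, so it does not remove the local instability of Theorem 2.*

## 5. Numerical Examples

In this section $n=m=2$, $B_{ref}=I$, the matrices $B$ and $F$ are nonsingular, and $Y=BF^{\rm T}$. Condition (2) is then equivalent to the existence of $\bar P\succ0$ such that $A_{ref}^{\rm T}\bar P+\bar PA_{ref}\preceq0$ and $Y\bar P^{-1}$ is symmetric positive definite. The correspondence is $Y\bar P^{-1}=BW^{-1}B^{\rm T}$.

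Take a reference model with damping ratio $\zeta\in(0,1)$:
$$A_{ref}=-\zeta I+\sqrt{1-\zeta^2}\,J,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.\tag{13}$$
Normalize $\bar P^{-1}=I+D$ and write $Y=aI+bJ+C$. Here $C$ and $D$ are symmetric and traceless, with eigenvalues $\pm c$ and $\pm d$, where $c,d\ge0$. The Lyapunov inequality reduces to $d\le\zeta$.

Next, $CD=h_1I+h_2J$, where $(h_1,h_2)$ can be any point of the circle of radius $cd$. The matrix $Y(I+D)$ is symmetric exactly when $h_2=-b$, which is achievable exactly when $|b|\le\zeta c$. It is then positive definite exactly when $\det Y=a^2+b^2-c^2>0$ and $a+h_1>0$. If $\det Y>0$, then $h_1^2\le c^2-b^2<a^2$, so the last condition means $a>0$.

Hence the loop is stable for all bounded references if and only if
$$\det Y>0,\qquad{\rm tr}\,Y>0,\qquad|Y_{12}-Y_{21}|\le\zeta\sqrt{(Y_{11}-Y_{22})^2+(Y_{12}+Y_{21})^2}.\tag{14}$$

**Cross-coupled inputs.** Let $F=I$, which is the textbook design for the nominal control matrix $I$. Let the true matrix be $B=\left[\begin{smallmatrix}2&1\\0&1\end{smallmatrix}\right]$. Its eigenvalues and leading minors are positive, and $B+B^{\rm T}\succ0$. Nevertheless, (14) holds only for $\zeta\ge1/\sqrt2$. Here $G$ is irreducible, because a real line invariant under $B$ and $A_{ref}B$ would be invariant under $A_{ref}$. So for $\zeta<1/\sqrt2$ a small periodic reference prevents tracking for almost all initial conditions.

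**No finite analogue of the sign.** For $m=1$, one of the two choices $F=\pm PB_{ref}$ always works. Now let $B=e^{\varphi J}$ be an unknown rotation. For fixed $F$, the number $a+jb$ rotates with $\varphi$, while (14) forces $a>0$ and $|b|<\zeta|a+jb|$. Thus one $F$ serves an arc of length at most $2\arcsin\zeta$. A list of nonsingular matrices $F$ that serves all rotations has at least $\pi/\arcsin\zeta$ members. No fixed number of bits about $B$ therefore suffices to choose such an $F$ for all two-input reference models.

**Instability missed by periodic linearizations.** Let $A_{ref}=-I$, $F=I$ and $B=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Both diagonal blocks equal $1/(s+1)$, so no periodic reference makes (12) exponentially unstable. However, (11) fails, and a vanishing reference can make $\hat\theta$ unbounded.

## 6. Conclusion

For matched state-feedback MRAC with $\det G\not\equiv0$, the conventional law is stable for all bounded references exactly when $G$ is positive real up to a constant symmetric positive definite factor. The prior knowledge of $B$ used in the generalized passivity proof is therefore required by the algorithm itself. Outside this class, a guarantee for all bounded references needs a different algorithm. Tracking in the boundary case of Remark 2 and the output-feedback converse remain open.

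## Appendix

### Proof of Proposition 1

*Step 1: pulses of the frozen loop.* Let $a(s)=\det(sI-A_{ref})$ and $a_\Theta(s)=\det(sI-A_{ref}-B\tilde K_x)$. Since $\det(I-\tilde K_x\Psi)=a_\Theta/a$, the quantities (8) with $\sigma=1$ are defined exactly when $a_\Theta(j\nu)\ne0$.

Take a smooth function $\eta$ with values in $\mathbb R^m$ and compact support in $(0,\tau)$, where $\tau\ge1$. Put
$$\begin{aligned}r^\Theta&=a(p)a_\Theta(p)\eta,\\ x^\Theta&=a(p)\,{\rm adj}(pI-A_{ref}-B\tilde K_x)B(K_r+\tilde K_r)\eta,\\ x_{ref}^\Theta&=a_\Theta(p)\,{\rm adj}(pI-A_{ref})B_{ref}\eta.\end{aligned}\tag{A1}$$
These signals have compact support, depend polynomially on $\Theta$, and solve the loop equations with $\Theta$ frozen. With the corresponding $\omega^\Theta$ and $y^\Theta$, define
$$Q_\eta(\Theta)=-\Gamma\int_0^\tau\omega^\Theta(y^\Theta)^{\rm T}dt.$$

*Step 2: exact return to rest.* For a unit vector $c\in\mathbb R^{2n+1}$, apply the reference
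$$r(t)=\varepsilon\sum_{i=0}^{2n}c_i\,r^\Theta(t-i\tau),\qquad0\le t\le t_f=(2n+1)\tau,$$
to the adaptive loop, starting from $x=x_{ref}=0$ and parameter error $\Theta$.

Divide $x$, $x_{ref}$ and $r$ by $\varepsilon$. The only change in the equations is a factor $\varepsilon^2$ in the adaptive law. At $\varepsilon=0$ the solution is the sum of the shifted pulses (A1) with weights $c_i$, and these pulses have disjoint supports. By smooth dependence on $\varepsilon^2$, the solution exists on $[0,t_f]$ for small $\varepsilon$. Since $\sum c_i^2=1$,
$$\Theta(t_f)=\Theta+\varepsilon^2Q_\eta(\Theta)+O(\varepsilon^4),\tag{A2}$$
uniformly in $c$ and for $\Theta$ in compact sets.

Changing the sign of $(x,x_{ref},r)$ while keeping $\Theta(t)$ maps solutions to solutions. Hence the continuous map $c\mapsto(x(t_f),x_{ref}(t_f))\in\mathbb R^{2n}$ is odd. The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^{2n+1}$ to $\mathbb R^{2n}$ has a zero. For small $\varepsilon$, such a zero gives a transfer that satisfies (A2).

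Let $\mathcal K$ be the closure of $\mathcal R(\Theta_0)$, and let $\Theta\in\mathcal K$. Apply these transfers at points of $\mathcal R(\Theta_0)$ that tend to $\Theta$. In the limit,
$${\rm dist}\big(\Theta+\varepsilon^2Q_\eta(\Theta),\mathcal K\big)=O(\varepsilon^4).$$
Thus $Q_\eta(\Theta)\in\mathcal T_{\mathcal K}(\Theta)$.

*Step 3: sinusoids.* Let $\chi$ be smooth, with compact support in $(0,1)$ and $\int\chi^2=2$. Take
$$\eta(t)=\tau^{-1/2}\chi(t/\tau)\,{\rm Re}\frac{\rho e^{j\nu t}}{a(j\nu)a_\Theta(j\nu)}.$$
By (A1), up to uniform errors $O(\tau^{-3/2})$,
$$\omega^\Theta=\tau^{-1/2}\chi(t/\tau)\,{\rm Re}(\mathbf we^{j\nu t}),\qquad y^\Theta=\tau^{-1/2}\chi(t/\tau)\,{\rm Re}(G\mathbf ve^{j\nu t}).$$
Therefore $Q_\eta(\Theta)\to f_1(\Theta,\nu,\rho)$ as $\tau\to\infty$. The tangent cone is closed, so it contains the limit. ∎

### Proof of Proposition 2

Put $T(s)=\Theta_*^{\rm T}H(s)$. For generic $\nu$, the matrices $G(j\nu)$ and $E_*=E(\Theta_*)$ exist and are invertible. Only such $\nu$ are used, and the argument $j\nu$ is usually omitted.

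Call a real $N\times q$ matrix $Z$ *free* if, for every $\kappa>0$, there are points $\Theta_\delta\in\mathcal K$, defined for all small $\delta>0$, such that
$$\Theta_\delta=\Theta_*+\delta Z+O(\delta^2),\qquad\psi(\Theta_\delta)\ge\psi(\Theta_*)-\kappa\delta^2.\tag{A3}$$
The constant in $O(\delta^2)$ may depend on $\kappa$. The zero matrix is free.

*Step 1: expansion.* Let $Z$ be free, let $T\rho_0=0$, and put $w_0=H\rho_0$. For a smooth $\rho_1(t)$, solve
$$\dot\Theta=f_\sigma(\Theta,\nu,\rho_0+\delta\rho_1(t)),\qquad\Theta(0)=\Theta_\delta,$$
on a fixed interval $[0,\tau]$. At $\delta=0$ the point $\Theta_*$ is an equilibrium, with $\mathbf v=0$ and $\mathbf w=w_0$. Taylor's formula and Gronwall's inequality give $\Theta(t)=\Theta_*+\delta Z(t)+O(\delta^2)$ and $\mathbf v=\delta v_1+O(\delta^2)$, where
$$\dot Z(t)=-\Gamma\,{\rm Re}\big(w_0(Gv_1)^*\big),\qquad v_1=E_*\big(Z(t)^{\rm T}w_0+T\rho_1(t)\big),\qquad Z(0)=Z.\tag{A4}$$
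By Lemma 2, $\Theta(t)\in\mathcal K$. By (10),
$$\psi(\Theta(\tau))=\psi(\Theta_\delta)-2\delta^2\int_0^\tau{\rm Re}(v_1^*WGv_1)\,dt+O(\delta^3).\tag{A5}$$

*Step 2: new free matrices.* Suppose also that $\rho_0\ne0$. Put $\alpha=w_0^*\Gamma w_0$ and $\beta=w_0^{\rm T}\Gamma w_0$. By (H2), the vectors $w_0$ and $\bar w_0$ are independent, so $|\beta|<\alpha$. Hence the real-linear map
$$Lz=\big(\Gamma\,{\rm Re}(w_0z^*)\big)^{\rm T}w_0=\tfrac12(\alpha z+\beta\bar z)\tag{A6}$$
is invertible on $\mathbb C^q$. For $b\in\mathbb C^q$, let $z_b=L^{-1}b$ and $Z_b=\Gamma\,{\rm Re}(w_0z_b^*)$. Direct calculation gives
$$Z_b^{\rm T}={\rm Re}(bg^*),\qquad g^*=\frac{2(\alpha w_0^*-\bar\beta w_0^{\rm T})\Gamma}{\alpha^2-|\beta|^2},\qquad g^*w_0=2.\tag{A7}$$

**Claim.** *If $Z$ is free and both $Z^{\rm T}w_0$ and $b$ lie in the range of $T(j\nu)$, then $Z+Z_b$ is free.*

Choose $\rho'$ and $\rho''$ with $T\rho'=-Z^{\rm T}w_0$ and $T\rho''=-b$. Take $\rho_1=\rho'+\mu(t)\rho''$, where $\mu$ is real. Then (A4) is solved by $Z(t)=Z+\Gamma\,{\rm Re}(w_0z(t)^*)$, where
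$$\dot z=-Gv_1=M(z-\mu z_b),\qquad M=-GE_*L,\qquad z(0)=0.\tag{A8}$$
Regard $M$ as an invertible real $2q\times2q$ matrix, and let $d_M(s)=\det(sI-M)$.

The matrix $M$ may be unstable, so the motion is planned through a flat output (cf. Fliess et al., 1995). Let $\phi(t)=\phi_0(t/\tau)$, where $\phi_0$ is smooth, equals $0$ near $0$ and equals $1$ near $1$. Put
$$\mu=\frac{d_M(p)\phi}{d_M(0)},\qquad z=-\frac{{\rm adj}(pI-M)Mz_b\,\phi}{d_M(0)}.$$
Then $(pI-M)z=-\mu Mz_b$, so (A8) holds. Also $z(\tau)=z_b$.

Every term of $\dot z$ contains a derivative of $\phi$. Hence $v_1=-G^{-1}\dot z=O(1/\tau)$, and the integral in (A5) is $O(1/\tau)$. Given $\kappa$, fix $\tau$ so large that twice this integral is less than $\kappa/3$. Start from points that satisfy (A3) with $\kappa/3$. For small $\delta$, the endpoints satisfy (A3) for $Z+Z_b$ and $\kappa$. This proves the claim.

*Step 3: restoring the rank.* There is a free $Z$ such that, for generic $\nu$,
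$$\{Z^{\rm T}H\rho_0+T\rho_1:\ T\rho_0=0,\ \rho_1\in\mathbb C^m\}=\mathbb C^q.\tag{A9}$$

To prove this, let $T(s)$ have rank $q-k$. If $k=0$, take $Z=0$. Otherwise, choose real polynomial matrices $N_L(s)$ and $N_R(s)$ whose rows and columns, respectively, are bases of the left and right kernels of $T(s)$. The matrix
$$\Delta_Z(s)=N_L(s)Z^{\rm T}H(s)N_R(s)$$
has $k$ rows and $m-q+k\ge k$ columns. For generic $\nu$, the range of $T(j\nu)$ equals $\ker N_L(j\nu)$. So (A9) follows if $\Delta_Z$ has rank $k$.

Choose a free $Z$ for which the rank $\ell$ of $\Delta_Z$ is largest, and suppose that $\ell<k$. There are nonzero polynomial vectors $a(s)$ and $c(s)$ with $a^{\rm T}\Delta_Z=0$ and $\Delta_Zc=0$. Put
$$\lambda(s)^{\rm T}=a^{\rm T}N_L\not\equiv0,\qquad w(s)=HN_Rc.$$

For generic $\nu$, the vector $\rho_0=(N_Rc)(j\nu)$ is nonzero and satisfies $T\rho_0=0$. Moreover, $w_0=w(j\nu)$, and $Z^{\rm T}w_0$ lies in the range of $T(j\nu)$. Let $b$ be any vector in that range. By the claim, $Z+tZ_b$ is free for all real $t$. Thus $\Delta_Z+t\Delta_{Z_b}$ has rank at most $\ell$ for all real $t$.

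It follows that $a^{\rm T}\Delta_{Z_b}c=0$ (cf. Flanders, 1962). Indeed, choose bases over the rational functions in which $\Delta_Z={\rm diag}(I_\ell,0)$. The entries of the lower right block of $\Delta_{Z_b}$ are the coefficients of $t$ in the minors of order $\ell+1$ that border $I_\ell$, and these minors vanish.

So $\lambda(s)^{\rm T}Z_b^{\rm T}w(s)\equiv0$. Apply this to both $b$ and $jb$. By (A7), $Z_b^{\rm T}-jZ_{jb}^{\rm T}=bg^*$, and therefore
$$\big(\lambda(s)^{\rm T}b\big)\big(g^*w(s)\big)\equiv0.$$
The second factor equals $2$ at $s=j\nu$, so the first is identically zero. Consequently, $\lambda(s)^{\rm T}\Theta_*^{\rm T}H(j\nu)=0$ for all $s$ and generic $\nu$. By (H1), $\Theta_*\lambda(s)\equiv0$. This contradicts ${\rm rank}\,\Theta_*=q$. Hence $\ell=k$, and (A9) holds.

*Step 4: conclusion.* Take this $Z$ and a generic $\nu$. Suppose that ${\rm Re}(v^*WGv)<0$ for some $v\in\mathbb C^q$. By (A9), there are $\rho_0$ and a constant $\rho_1$ for which $v_1(0)=v$ in (A4). For a sufficiently small $\tau>0$,
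$$c_0=-2\int_0^\tau{\rm Re}(v_1^*WGv_1)\,dt>0.$$
The number $c_0$ does not depend on $\kappa$. With $\kappa=c_0/2$, (A3) and (A5) give $\psi(\Theta(\tau))>\psi(\Theta_*)$ for small $\delta$. Since $\Theta(\tau)\in\mathcal K$ tends to $\Theta_*$ as $\delta\to0$, this contradicts local maximality.

Thus (1) holds for generic $\nu$. By continuity and conjugation, it holds for all real $\nu$. ∎

### Proof of Theorem 1

*Sufficiency.* Let $W$ be a multiplier, and take $\bar P$ from Lemma 1 with $A=A_{ref}$. Along (5), the function $V=e^{\rm T}\bar Pe+{\rm tr}(WX(\Theta))$ satisfies
$$\dot V=e^{\rm T}(A_{ref}^{\rm T}\bar P+\bar PA_{ref})e+2e^{\rm T}(\bar PB-FW)v\le0.$$

It remains to bound the part of $e$ in $\ker\bar P$. If $\bar Pz=0$, the semidefinite form $A_{ref}^{\rm T}\bar P+\bar PA_{ref}$ vanishes at $z$, so $\bar PA_{ref}z=0$. Thus $\ker\bar P$ is $A_{ref}$-invariant. Since $\bar PB=FW$ has rank $m$, there is a projection $\Pi_0$ onto $\ker\bar P$ with $\Pi_0B=0$. Then $\|(I-\Pi_0)e\|^2\le{\rm const}\cdot V$, and
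$$\Pi_0\dot e=A_{ref}\Pi_0e+\Pi_0A_{ref}(I-\Pi_0)e.$$
As $A_{ref}$ is Hurwitz, $\|\xi(t)\|\le C\|\xi(t_0)\|$ for $t\ge t_0$, with $C$ independent of $r$ and $t_0$. This gives statements 2 and 3.

*Necessity.* Suppose that $G$ has no multiplier. Let $\Theta_0$ have rank $m$, and let $\mathcal K$ be the closure of $\mathcal R(\Theta_0)$.

If the rank-$m$ elements of $\mathcal R(\Theta_0)$ formed a bounded set, the set $\{\Theta\in\mathcal K:\det X(\Theta)\ge\det X(\Theta_0)\}$ would be compact. Then $\det X$ would attain a positive maximum on $\mathcal K$, and Propositions 1 and 2 would give a multiplier. Hence, for every $\bar r$, transfers lead from every rank-$m$ matrix to rank-$m$ matrices of arbitrarily large norm.

Concatenate transfers so that the $i$-th has amplitude at most $\bar r/i$ and ends at a rank-$m$ matrix of norm greater than $i$. This proves the last assertion of the theorem and disproves statement 2.

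Finally, choose transfers from $\Theta_0/i$ to matrices of norm greater than one. Concatenate their references and take $x_{ref}(0)=0$. At the start $t_i$ of the $i$-th piece, $x_{ref}(t_i)=0$. For this single reference, the solution with $\xi(t_i)=(0,\Theta_0/i)$ leaves the unit ball. So statement 3 fails as well. ∎

### Proof of Theorem 2

The substitution $\Theta\mapsto\Theta U^{-\rm T}$, $v\mapsto U^{-1}v$, $y\mapsto U^{-1}y$ preserves the form of the linearized parameter equation and of $f_0$. It replaces $G$ by $U^{-1}GU$. So $G$ may be assumed block upper triangular, with $\Theta$ split into column blocks $\Theta_i$.

*Step 1: every block has a multiplier $W_i$.* Suppose that the spectral radius exceeds one. Then (12) has a nonzero real solution that decays exponentially as $t\to-\infty$. For this solution $\Theta\not\equiv0$, because $A_{ref}$ is Hurwitz. Let $\Theta_i$ be the last block that is not identically zero. Then $y_i$ is the response of $G_i$ to $v_i=\Theta_i^{\rm T}\omega_r$. By causality, Parseval's identity and (1),
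$${\rm tr}\big(W_iX(\Theta_i(t))\big)=-2\int_{-\infty}^tv_i^{\rm T}W_iy_i\,dt'\le0.$$
Hence $\Theta_i\equiv0$, a contradiction.

From now on, let a $q\times q$ block $G_i$ have no multiplier. Note that $\det G_i\not\equiv0$. Let $\mathcal S$ be the semigroup of linear maps on $\mathbb R^{N\times q}$ generated by $\exp(tf_0(\cdot,\nu,\rho))$, $t\ge0$, where $f_0$ is built from $G_i$. Let $\mathcal V$ be a minimal nonzero invariant subspace of $\mathcal S$. It is also invariant under each $f_0(\cdot,\nu,\rho)$.

*Step 2: $\mathcal V$ contains a matrix of rank $q$.* This is clear for $q=1$, so let $m\ge q\ge2$. Take a generic $\nu$ and $w=H\rho\ne0$.

The map $f_0$ vanishes on $\{\Theta:\Theta^{\rm T}w=0\}$. On the complementary space $\{\Gamma\,{\rm Re}(wz^*)\}$ it acts as the invertible map $z\mapsto-G_iLz$, where $L$ is given by (A6) with $w_0=w$. The projection onto the second space along the first is therefore a polynomial in $f_0$, and it preserves $\mathcal V$. This projection is $\Theta\mapsto\Pi\Theta$, where $\Pi$ is the $\Gamma^{-1}$-orthogonal projection onto $\Gamma\,{\rm span}\{{\rm Re}\,w,{\rm Im}\,w\}$.

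Let a real matrix $C$ commute with all these $\Pi$, and put $C'=\Gamma^{-1}C\Gamma$. Then
$$C'H\rho\wedge H\rho\wedge\bar H\bar\rho=0\quad\forall\rho.$$
This is a polynomial identity in $(\rho,\bar\rho)$, so $\bar\rho$ may be replaced by an independent vector. By (H2) and $m\ge2$, it follows that $C'H\rho$ is parallel to $H\rho$. Thus $C'$ is scalar on the range of each $H(j\nu)$. One of its eigenvalues occurs for infinitely many $\nu$, and (H1) shows that $C$ is scalar.

The projections $\Pi$ are self-adjoint for a common inner product. By the double commutant theorem, together with $I$ they generate $\mathbb R^{N\times N}$. Hence $\mathcal V$ consists of all matrices whose rows lie in some subspace $0\ne\mathcal U\subset\mathbb R^q$.

As $\Theta$ runs over $\mathcal V$, the vector $\mathbf v=\Theta^{\rm T}w$ runs over the complexification of $\mathcal U$. The row space of $f_0(\Theta,\nu,\rho)$ is spanned by the real and imaginary parts of $G_i\mathbf v$. So $\mathcal U$ is invariant under $G_i$, and irreducibility gives $\mathcal U=\mathbb R^q$.

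*Step 3: some element of $\mathcal S$ has spectral radius greater than one.* Suppose not. A standard trace argument then shows that $\mathcal S$ is bounded on $\mathcal V$.

Indeed, the algebra spanned by $\mathcal S|_{\mathcal V}$ acts irreducibly, so it is simple. Its trace form is nondegenerate, because the kernel of this form is an ideal that does not contain $I$. Choose a basis $S_l$ of the algebra from $\mathcal S|_{\mathcal V}$. For every $S\in\mathcal S|_{\mathcal V}$, the bounds $|{\rm tr}(SS_l)|\le\dim\mathcal V$ hold, and they bound $S$.

The closure of the orbit of a rank-$q$ matrix in $\mathcal V$ is thus compact and $0$-invariant. Proposition 2 gives a multiplier of $G_i$, a contradiction.

The maps $f_0$ built from the whole of $G$ are block triangular. Hence some product
$$S=\exp\big(t_hf_0(\cdot,\nu_h,\rho_h)\big)\cdots\exp\big(t_1f_0(\cdot,\nu_1,\rho_1)\big),\qquad t_l>0,$$
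on $\mathbb R^{N\times m}$ has spectral radius greater than one. By (H1), factors with small $t_l$ can be appended so that this remains true and the vectors $w_l=H(j\nu_l)\rho_l$ span $\mathbb C^N$.

*Step 4: the periodic reference.* Use consecutive intervals of lengths $t_l/\varepsilon^2$, $l=1,\dots,h$, and repeat them periodically. On the $l$-th interval, with $t$ measured from its start, set $r=\sqrt2\,\varepsilon\,{\rm Re}(\rho_le^{j\nu_lt})$. There, for some $c>0$,
$$\omega_r=\sqrt2\,\varepsilon\,{\rm Re}(w_le^{j\nu_lt})+O(\varepsilon e^{-ct}).$$
With $e_1=e-\sqrt2\,\varepsilon\,{\rm Re}\big(\Psi(j\nu_l)\Theta^{\rm T}w_le^{j\nu_lt}\big)$, system (12) becomes
$$\begin{aligned}\dot e_1&=A_{ref}e_1+O(\varepsilon^2)\|e_1\|+O(\varepsilon e^{-ct}+\varepsilon^3)\|\Theta\|,\\ \dot\Theta&=\varepsilon^2g_l(t,\Theta)+O(\varepsilon^2e^{-ct})\|\Theta\|+O(\varepsilon)\|e_1\|.\end{aligned}\tag{A10}$$
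Here $g_l$ is linear in $\Theta$ and periodic in $t$, with mean $f_0(\Theta,\nu_l,\rho_l)$.

The first equation gives $\int\|e_1\|dt=O(\|e_1(0)\|+\varepsilon\sup\|\Theta\|)$. For initial data of norm one, Gronwall's inequality then bounds $\Theta$ uniformly in small $\varepsilon$, and the remainders in the second equation have integral $O(\varepsilon)$. By periodic averaging, the final values on the interval are
$$\Theta=\exp\big(t_lf_0(\cdot,\nu_l,\rho_l)\big)\Theta(0)+O(\varepsilon),\qquad e=O(\varepsilon).$$
Thus the monodromy matrix tends to ${\rm diag}(0,S)$ as $\varepsilon\to0$. Its spectral radius exceeds one for all small $\varepsilon$. Fix such an $\varepsilon$, and let $T_r$ be the period.

*Step 5: loss of tracking.* On each interval, $\omega_r$ is a sinusoid plus decaying modes of $A_{ref}$. So a real vector orthogonal to all values of $\omega_r$ annihilates every $w_l$ and must be zero. Therefore the vectors $\int_0^t\omega_r$, $0\le t\le T_r$, span $\mathbb R^N$.

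Suppose that $e\to0$ along a solution of (3), (4). Then $\omega-\omega_r\to0$ and $\dot\Theta\to0$. Integrate the first equation of (5) over $[kT_r,kT_r+t]$ and use ${\rm rank}\,B=m$. As $k\to\infty$, this gives
$$\Theta(kT_r)^{\rm T}\int_0^t\omega_r\,dt'=o(1)\big(1+\|\Theta(kT_r)\|\big),\qquad0\le t\le T_r.$$
Hence $\Theta(kT_r)\to0$. The iterates of the period map on $(x_{ref},e,\Theta)$ thus converge to its fixed point with $\xi=0$.

The period map is a smooth diffeomorphism between open sets. Its derivative at this fixed point has an eigenvalue outside the closed unit disc. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), all points whose forward iterates stay near the fixed point lie in a $C^1$ disc of positive codimension. Every orbit that converges to the fixed point starts in a preimage of this disc under some iterate. These preimages are countably many null sets. The same final argument is used for gradient descent by Lee et al. (2016). ∎

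### Proof of Corollary 1

If $\Sigma=\Sigma^{\rm T}\succ0$, then $W=\Sigma^{-1}$ and $\bar P=P$ satisfy (2).

For the converse, first note that every $R\succ0$ equals $B^{\rm T}PB$ for some admissible design. Let $P_0$ come from any admissible design. For small $\varepsilon>0$, put
$$P^{-1}=\varepsilon P_0^{-1}+B\big(R^{-1}-\varepsilon(B^{\rm T}P_0B)^{-1}\big)B^{\rm T}\succ0.$$
The matrix inversion lemma gives $B^{\rm T}PB=R$. The form $AP^{-1}+P^{-1}A^{\rm T}$ is negative definite on $\ker B^{\rm T}$, because this holds for $P_0$. So $K_x=-\kappa B^{\rm T}P$ is admissible for large $\kappa$.

By Theorem 1 and (11), the matrix $\Sigma^{\rm T}R$ has positive real eigenvalues for every $R\succ0$. Letting $R\to CC^{\rm T}$ shows that $C^{\rm T}\Sigma^{\rm T}C$ has real nonnegative eigenvalues for every real $m\times2$ matrix $C$. Taking traces, the symmetric part of $\Sigma$ is positive semidefinite.

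Suppose that $\Sigma\ne\Sigma^{\rm T}$. Choose $C$ so that the skew part of $C^{\rm T}\Sigma^{\rm T}C$ is $J$. Right multiplication of $C$ by a matrix of determinant one preserves this skew part. It can make the symmetric part a multiple of $I$ if that part is nonsingular, and arbitrarily small otherwise. In both cases the eigenvalues become non-real, a contradiction. Hence $\Sigma$ is symmetric, and the choice $R=I$ gives $\Sigma\succ0$. ∎
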